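# Pessimism under Confounding, One Sample at a Time: An Elementary Proof of the P3O Guarantee for Offline Reinforcement Learning in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the suboptimality theorem of Lu, Min, Wang, and Yang for `P3O`, a pessimistic algorithm that learns a policy for a partially observable Markov decision process from confounded offline data. The original proof rests on two localized uniform laws, and through them on Talagrand's concentration inequality. We give a short proof whose only outside inequalities are those of Jensen, Cauchy–Schwarz, Markov, and Hoeffding. One telescoping identity handles the confounding. One exponential-moment bound, proved by replacing the samples one at a time, handles the infinite dual function class. The proof recovers the $n^{-1/2}$ guarantee for the same algorithm, with the same coverage coefficient and critical radius. It also improves the approximation term from $\epsilon_{\mathbb B}^{1/4}$ to $\epsilon_{\mathbb B}^{1/2}$ and does not need a symmetric dual class.

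## 1 Introduction

In offline reinforcement learning (RL), the learner chooses a policy from logged trajectories alone. When the logging agent saw a state that the log omits, that state drives both the recorded actions and their outcomes. The natural model is then a partially observable Markov decision process (POMDP) with a confounded dataset.

Lu et al. (2022) introduced the `P3O` algorithm for this problem. It represents the value of a policy by bridge functions, keeps every candidate whose empirical minimax loss is nearly minimal, and maximizes the worst value among those candidates. Their main theorem bounds its suboptimality at rate $n^{-1/2}$, with a coverage coefficient for the optimal policy only.

A proof has two tasks. It must (i) relate observable residuals to a value defined through latent states, and (ii) control a supremum over an infinite dual class, at the fast rate $1/n$ and with exponential confidence. The original proof does the first through an identification theorem and a separate error recursion. It does the second in three lemmas, each of which invokes two results from empirical process theory.

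In this work, we carry out both tasks from first principles. Theorem 4.4 is a somewhat stronger guarantee, and Corollary 4.5 recovers the theorem of Lu et al. in its original form. Their proof uses a few conditions that its printed assumptions leave implicit. We state these conditions and locate their use in Remark 4.6. Appendix A shows that the theorem fails without any one of the three substantive ones.

### 1.1 Overview of Techniques

**One identity for the confounding.** We project a candidate bridge function onto the latent state. Its weighted residual then becomes an ordinary temporal difference under the target policy, and these differences telescope. This gives identification and the error decomposition together, for any choice of history.

**Replacing one sample at a time.** For a single sample and arbitrary offsets, we bound the log exponential moment of a maximum by the expected maximum of a randomly signed process. Since the offsets can hold all the other samples, Jensen's inequality extends the bound to $n$ samples. This one step does the work of symmetrization, contraction, and Talagrand's inequality.

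**One comparison of losses.** We keep the linear term and the quadratic penalty of the minimax objective together, so the penalty pays for the variance. The empirical and population losses are then equivalent up to a constant factor and the confidence radius. Both validity and accuracy of the confidence region follow at once.

| | Lu et al. (2022) | This paper |
|---|---|---|
| Identification and error decomposition | Two arguments, three cases for the history | One identity |
| Analysis of the confidence region | Three lemmas | One comparison |
| Imported empirical process results | Two localized uniform laws | None |
| Symmetry of the dual class | Used | Not used |
| Approximation term | $\epsilon_{\mathbb B}^{1/4}$ | $\epsilon_{\mathbb B}^{1/2}$ |

*Table 1: The two proofs compared.*

### 1.2 Related Works

**Bridge functions and pessimism.** Identification by bridge functions in POMDPs comes from Bennett and Kallus (2021) and Shi et al. (2021). Our identity is the proximal form of a familiar telescoping argument for Bellman residuals (see Xie and Jiang, 2020). Our last step is the usual pessimism argument (Jin et al., 2021; Xie et al., 2021). The model, the algorithm, and the theorem are due to Lu et al. (2022).

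**Minimax estimation.** The original analysis follows Dikkala et al. (2020) and imports Theorem 14.1 of Wainwright (2019) and Lemma 11 of Foster and Syrgkanis (2019). Hong et al. (2023) draw on the same two sources for policy gradients in confounded POMDPs. Confidence sets built from minimax losses also appear in Yu et al. (2022), Chen et al. (2023), and Liao et al. (2026). We know of no later proof of the `P3O` theorem itself.

**Suprema of empirical processes.** The minimax loss is the supremum of an offset process in the sense of Liang et al. (2015). Kanade et al. (2022) obtain exponential tails for such suprema from an exponential Efron–Stein inequality. Rescaling a star-shaped class to a sphere is standard (Bartlett et al., 2005; Mendelson, 2015).

Bounds of the same type as our Lemma 5.2 are also known. Vitale (1996) gives a Gaussian one, and Grünwald and Mehta (2017) derive one from the inequality of Talagrand (1996). What we have not seen elsewhere is the direct proof given here. It borrows arbitrary offsets from the usual proof of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). Tensorizing a one-variable exponential inequality is the method of Maurey (1991) and Samson (2007). Our averaging over replaced samples resembles the random playout of Rakhlin et al. (2012).

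## 2 Preliminaries

**Notations.** We write $\mathbb E$ for expectation under the behavior policy, $\mathbb E_\pi$ for expectation under a policy $\pi$, and $\widehat{\mathbb E}$ for the average over the dataset. We put $\|g\|=(\mathbb E g^2)^{1/2}$, with the step $h$ clear from context.

### 2.1 Episodic POMDP and Confounded Dataset

An episode has $H$ steps and starts from a state $S_1$ with a fixed law. At step $h$, the latent state $S_h$ emits $O_h\sim\mathbb O_h(\cdot|S_h)$. An action $A_h$ from a finite set $\mathcal A$ earns $R_h=R_h(S_h,A_h)\in[0,1]$ and leads to $S_{h+1}\sim\mathbb P_h(\cdot|S_h,A_h)$. There is also a prior observation $O_0$, independent of the rest given $S_1$.

The dataset consists of $n$ independent episodes in which $A_h\sim\pi_h^b(\cdot|S_h)$. Only the observations, actions, and rewards are recorded.

### 2.2 Learning Objective

Let $\Gamma_{h-1}$ be a prescribed subcollection of $(O_1,A_1),\dots,(O_{h-1},A_{h-1})$. It may be empty, a recent window, or the whole past. A target policy draws $A_h\sim\pi_h(\cdot|O_h,\Gamma_{h-1})$. For a class $\Pi$ of such policies and $\gamma\in(0,1]$, define

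$$
J(\pi)=\mathbb E_\pi\sum_{h=1}^H\gamma^{h-1}R_h,\qquad
\pi^\star\in\arg\max_{\pi\in\Pi}J(\pi),\qquad
\mathrm{SubOpt}(\pi)=J(\pi^\star)-J(\pi).
$$

## 3 Algorithm

We recall `P3O` with regularization parameter $\lambda=1$, the value prescribed by the original theorem.

### 3.1 Policy Value Identification

**Assumption 3.1 (Negative control).** There are functions $Z_h,W_h$ of the recorded trajectory, with $W_{H+1}$ constant, such that under the behavior policy:

1. $Z_h\perp(O_h,R_h,W_h,W_{h+1})\mid A_h,S_h,\Gamma_{h-1}$;
2. $W_h\perp(A_h,\Gamma_{h-1})\mid S_h$;
3. $W_{h+1}\perp(S_h,\Gamma_{h-1},O_h,A_h)\mid S_{h+1}$.

For functions $\mathbf b=(b_1,\dots,b_H)$, always with $b_{H+1}=0$, define the residual, its conditional mean, and the population loss:

$$
\varsigma_h^\pi=b_h(A_h,W_h)-\pi_h(A_h|O_h,\Gamma_{h-1})\Big(R_h+\gamma\sum_a b_{h+1}(a,W_{h+1})\Big),
$$

$$
\ell_h^\pi=\mathbb E[\varsigma_h^\pi\mid A_h,Z_h],\qquad \mathcal L_h^\pi=\|\ell_h^\pi\|^2.
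$$

All three depend on $(b_h,b_{h+1})$, and we display these arguments when needed.

**Assumption 3.2 (Bridge functions).** For every $\pi\in\Pi$, there are $\mathbf b^\pi$ and integrable $q_h^\pi=q_h^\pi(A_h,Z_h)$ such that, for all $h$,

$$
\ell_h^\pi(b_h^\pi,b_{h+1}^\pi)=0,\qquad
\mathbb E[q_h^\pi\mid A_h,S_h,\Gamma_{h-1}]=\frac{\mu_h(S_h,\Gamma_{h-1})}{\pi_h^b(A_h|S_h)}.
$$

Here $\mu_h$ is the density of the law of $(S_h,\Gamma_{h-1})$ under $\pi$ relative to its law under $\pi^b$. As in Lu et al., it is understood that this density exists and that $\pi_h^b(a|s)>0$.

### 3.2 Policy Evaluation

Let $\mathbb B$ be a class of functions $b(a,w)$, and let $\mathbb G$ be a dual class of functions $g(a,z)$. The empirical minimax loss and the confidence region are

$$
\widehat{\mathcal L}_h^\pi(b_h,b_{h+1})=\sup_{g\in\mathbb G}\widehat{\mathbb E}\big[\varsigma_h^\pi\,g(A_h,Z_h)-g(A_h,Z_h)^2\big],\tag{3.1}
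$$

$$
\mathrm{CR}^\pi(\xi)=\Big\{\mathbf b\in\mathbb B^H:\ \widehat{\mathcal L}_h^\pi(b_h,b_{h+1})\le\min_{b\in\mathbb B}\widehat{\mathcal L}_h^\pi(b,b_{h+1})+\xi\ \text{ for all }h\Big\}.\tag{3.2}
$$

We adopt the usual measurability convention that the supremum in (3.1) can be taken over a fixed countable subclass $\mathbb G_0\subseteq\mathbb G$.

### 3.3 Policy Optimization

Put $F(\mathbf b)=\mathbb E\sum_a b_1(a,W_1)$ and $\widehat F(\mathbf b)=\widehat{\mathbb E}\sum_a b_1(a,W_1)$. The algorithm returns

$$
\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi),\qquad\text{where}\quad\widehat J(\pi)=\min_{\mathbf b\in\mathrm{CR}^\pi(\xi)}\widehat F(\mathbf b).
$$

## 4 Theoretical Results

As in the original theorem, $\mathbb B$ and $\Pi$ are finite, while $\mathbb G$ may be infinite.

**Assumption 4.1 (Partial coverage).** The coefficient $C^{\pi^\star}=\max_h\|q_h^{\pi^\star}\|^2$ is finite.

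**Assumption 4.2 (Function classes).** Every $b\in\mathbb B$ satisfies $|b(a,w)|\le M_{\mathbb B}$ and $|\sum_a b(a,w)|\le M_{\mathbb B}$. Every $g\in\mathbb G$ satisfies $|g|\le M_{\mathbb G}$. The class $\mathbb G$ is star-shaped: $\theta g\in\mathbb G$ for $g\in\mathbb G$ and $\theta\in[0,1]$. It has a critical radius $\alpha>0$, meaning that $\mathcal R_n(\alpha)\le\alpha^2/M_{\mathbb G}$ at every step $h$, where

$$
\mathcal R_n(r)=\mathbb E\sup_{g\in\mathbb G,\ \|g\|\le r}\Big|\frac1n\sum_{i=1}^n\sigma_i\,g(A_h^i,Z_h^i)\Big|
$$

and the $\sigma_i$ are uniform signs, independent of each other and of the data.

**Assumption 4.3 (Completeness and realizability).** For all $\pi$, $h$, and $\mathbf b\in\mathbb B^H$, we have $\ell_h^\pi(b_h,b_{h+1})/2\in\mathbb G$. For all $\pi$, we have $\mathbf b^\pi\in\mathbb B^H$. The approximation error is

$$
\epsilon_{\mathbb B}=\max_{\pi,\,h,\,b_{h+1}}\ \min_{b\in\mathbb B}\mathcal L_h^\pi(b,b_{h+1}),
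$$

where $b_{h+1}$ ranges over $\mathbb B$ for $h<H$.

**Theorem 4.4 (Suboptimality).** Suppose that Assumptions 3.1, 3.2, and 4.1–4.3 hold. Let $K=1+2M_{\mathbb B}+2M_{\mathbb G}$, let $\delta\in(0,1)$, and take any

$$
\xi\ \ge\ \frac{512K^2\alpha^2}{M_{\mathbb G}^2}+\frac{16K^2}{n}\log\frac{5H|\Pi||\mathbb B|^2}{\delta}.\tag{4.1}
$$

Then, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}(\widehat\pi)\le 8H\sqrt{C^{\pi^\star}}\,\big(\sqrt\xi+\sqrt{\epsilon_{\mathbb B}}\big).
$$

We prove the theorem in Section 5. Substituting the original choice of $\xi$ gives the original statement.

**Corollary 4.5 (Main theorem of Lu et al., 2022).** Under the same assumptions, take the bounds $M_{\mathbb B},M_{\mathbb G}$ to be at least $1$. For any constants $c_1,c_2>0$, put

$$
\zeta=\min\{\delta,\,4c_1e^{-c_2n\alpha^2}\},\qquad \Lambda=\log(|\mathbb B||\Pi|H/\zeta),\qquad \xi=C_1M_{\mathbb B}^2M_{\mathbb G}^2\Lambda/n.
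$$

If $C_1$ exceeds a threshold depending only on $c_1,c_2$, then with probability at least $1-3\delta$,

$$
\mathrm{SubOpt}(\widehat\pi)\le C_1'\sqrt{C^{\pi^\star}}HM_{\mathbb B}M_{\mathbb G}\sqrt{\Lambda/n}+C_1'\sqrt{C^{\pi^\star}M_{\mathbb G}}\,H\epsilon_{\mathbb B}^{1/4},
$$

where $C_1'=8\sqrt{C_1}$.

*Proof.* The substitution is carried out in Appendix C. ∎

**Remark 4.6 (Hypotheses).** We have made explicit three conditions that the original proof uses.

- **Membership $\mathbf b^\pi\in\mathbb B^H$.** Their validity lemma asserts that $\mathbf b^\pi\in\mathrm{CR}^\pi(\xi)\subseteq\mathbb B^H$. When $\epsilon_{\mathbb B}=0$, backward recursion supplies such a $\mathbf b^\pi$ automatically.
- **The pointwise bound on $b$.** We need it only for $|\varsigma_h^\pi|\le1+2M_{\mathbb B}$. Their Appendix E uses the stronger bound $|\varsigma_h^\pi|\le2M_{\mathbb B}$.
- **Assumption 3.1(3).** This is the form in which their Appendix D applies the negative control assumption. It holds automatically when $W_h=O_h$, as in all their examples.

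They also use the normalization $M_{\mathbb B},M_{\mathbb G}\ge1$ when absorbing terms into $M_{\mathbb B}M_{\mathbb G}$. Theorem 4.4 does not need it.

## 5 Proof of the Main Theorem

The proof uses three lemmas, all proved in Appendix B. The first contains the whole causal argument.

**Lemma 5.1 (Value identity).** Under Assumptions 3.1 and 3.2, for every $\pi\in\Pi$ and every bounded $\mathbf b$,

$$
F(\mathbf b)-J(\pi)=\sum_{h=1}^H\gamma^{h-1}\,\mathbb E\big[q_h^\pi\,\ell_h^\pi(b_h,b_{h+1})\big].
$$

The second says that a Chernoff bound for one function extends to a whole class at the price of its Rademacher complexity.

**Lemma 5.2 (Exponential moment of a supremum).** Let $Y,Y_1,\dots,Y_n$ be i.i.d., and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. Let $T$ be a nonempty, countable, uniformly bounded class of functions of $Y$. Suppose that functions $(u_g)_{g\in T}$ satisfy, for some $\kappa\ge0$ and $m\in\mathbb R$,

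$$
|u_g|\le\tfrac14,\qquad |u_g-u_{g'}|\le\kappa|g-g'|\ \text{ pointwise},\qquad \log\mathbb E e^{u_g(Y)}\le m.
$$

Then

$$
\log\mathbb E\exp\Big(\sup_{g\in T}\sum_{i=1}^n u_g(Y_i)\Big)\le nm+4\kappa\,\mathbb E\sup_{g\in T}\sum_{i=1}^n\sigma_i g(Y_i).
$$

The third applies this bound to the minimax loss.

**Lemma 5.3 (Comparison of losses).** Suppose that Assumptions 4.2 and 4.3 hold and that $\xi\ge512K^2\alpha^2/M_{\mathbb G}^2$. For fixed $(\pi,h,b_h,b_{h+1})$, with probability at least $1-3e^{-n\xi/(16K^2)}$,

$$
\mathcal L_h^\pi\le8\widehat{\mathcal L}_h^\pi+\xi\qquad\text{and}\qquad\widehat{\mathcal L}_h^\pi\le8\mathcal L_h^\pi+\xi.\tag{5.1}
$$

*Proof of Theorem 4.4.* For each $b_1\in\mathbb B$, Hoeffding's inequality gives $|\widehat F-F|\le\sqrt\xi$, except with probability at most $2e^{-n\xi/(2M_{\mathbb B}^2)}\le2e^{-n\xi/(16K^2)}$. There are at most $H|\Pi||\mathbb B|^2$ instances of (5.1). By (4.1) and a union bound, all these inequalities hold together with probability at least $1-\delta$. We work on this event.

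The true bridge functions have $\mathcal L_h^\pi=0$, hence $\widehat{\mathcal L}_h^\pi\le\xi$. Every empirical loss is nonnegative because $0\in\mathbb G$. Therefore $\mathbf b^\pi\in\mathrm{CR}^\pi(\xi)$ for all $\pi$. Lemma 5.1 gives $F(\mathbf b^\pi)=J(\pi)$, so $\widehat J(\pi)\le J(\pi)+\sqrt\xi$.

Let $\mathbf b\in\mathrm{CR}^{\pi^\star}(\xi)$ attain $\widehat J(\pi^\star)$. Then

$$
F(\mathbf b)-\sqrt\xi\le\widehat J(\pi^\star)\le\widehat J(\widehat\pi)\le J(\widehat\pi)+\sqrt\xi.
$$

Moreover, (3.2) and the two halves of (5.1) give

$$
\mathcal L_h^{\pi^\star}(b_h,b_{h+1})\le8\Big(\min_{b\in\mathbb B}\widehat{\mathcal L}_h^{\pi^\star}(b,b_{h+1})+\xi\Big)+\xi\le64\epsilon_{\mathbb B}+17\xi.
$$

By Lemma 5.1 and Cauchy–Schwarz,

$$
\mathrm{SubOpt}(\widehat\pi)\le J(\pi^\star)-F(\mathbf b)+2\sqrt\xi\le H\sqrt{C^{\pi^\star}(64\epsilon_{\mathbb B}+17\xi)}+2\sqrt\xi.
$$

Finally, $C^{\pi^\star}\ge(\mathbb E q_1^{\pi^\star})^2=|\mathcal A|^2\ge1$ and $\sqrt{17}+2<8$. ∎

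## 6 Conclusion

The guarantee for `P3O` follows from a telescoping identity and a constant-factor comparison between empirical and population losses. The comparison needs only a one-sample inequality, iterated by Jensen's inequality. Lemma 5.3 uses nothing about POMDPs, so it also applies to other conditional moment problems with bounded residuals and a complete, star-shaped dual class.

## A Further Discussions

This appendix is not used in the proof. It shows that Corollary 4.5 becomes false if any one of the three conditions in Remark 4.6 is dropped.

In each example, $\gamma=1$, the history is empty, $\mathcal A=\{+1,-1\}$, and the behavior policy is uniform unless stated otherwise. The policy $\pi^\pm$ always plays $\pm1$. A pair lists the values of a function at $a=+1$ and $a=-1$.

The class $\mathbb G$ consists of all functions bounded by $1$ on the finite set $\mathcal A\times\mathcal Z$. Thus completeness holds, $\alpha=O(n^{-1/2})$, and $\xi=O(1/n)$. By the law of large numbers, $\widehat{\mathcal L}\to\mathcal L/4$. So for a fixed example and large $n$, with high probability the confidence regions contain only stepwise minimizers of $\mathcal L$.

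**Membership.** Let $H=2$, $W_h=Z_h=O_h=S_h$, $S_1=0$, $S_2=A_1$, and $\Pi=\{\pi^+,\pi^-\}$. The only reward is $R_2=\frac12\mathbf 1\{S_2=1\}$. In state $-1$, the behavior policy plays $-1$ with a small probability $p$. Let $\mathbb B$ consist of all $b$ with values in $\{0,\frac12,1\}$ such that $\sum_ab(a,w)\le1$ and $b(-1,-1)=1$.

Then $C^{\pi^\star}=8$ and $\epsilon_{\mathbb B}=p/2$. For large $n$, with high probability $\widehat J(\pi^+)=\frac12$ and $\widehat J(\pi^-)=1$. The suboptimality is $\frac12$, whereas the bound tends to $O(p^{1/4})$.

**The pointwise bound.** Let $H=1$, with one state, constant $Z_1$, rewards $(1,\frac12)$, and $\Pi=\{\pi^+,\pi^-\}$. Let $W_1=O_1$ be a uniform sign, and take

$$
\mathbb B=\{(1+Nw,\,-Nw),\ (0,\tfrac12),\ (0,0)\}.
$$

The first two functions are bridges for $\pi^+$ and $\pi^-$. All action sums lie in $[0,1]$, and $\epsilon_{\mathbb B}=0$.

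Fix a large odd $n$. Testing with $g=\pm a$ shows that the first function has $\widehat{\mathcal L}_1^{\pi^+}\ge N/n-1$, so it is excluded when $N$ is large. With high probability, $\widehat J(\pi^+)=0$ and $\widehat J(\pi^-)=\frac12$. The suboptimality is $\frac12$, whereas the bound is $O(n^{-1/2})$ uniformly in $N$.

**Assumption 3.1(3).** Let $H=2$ and $S_1=W_1=Z_1=0$, and let $O_1$ be a uniform sign. Put $Z_2=O_2=S_2=A_1$ and $W_2=O_1O_2$. The printed condition $W_h\perp(A_h,\Gamma_{h-1},S_{h-1})\mid S_h$ holds. The only reward is $R_1=\mathbf 1\{A_1=1\}$. Let $\Pi$ contain $\pi^+$ and the policy $A_h=O_h$, whose values are $1$ and $\frac12$.

For both policies, $b_2(a,w)=w/2$ solves the last bridge equation. The corresponding functions $b_1(\cdot,0)$ are $(1,0)$ and $(1,\frac12)$. Let $\mathbb B$ consist of the two functions so defined on $w\in\{-1,0,1\}$. Then $\epsilon_{\mathbb B}=0$, but the pessimistic values converge to $1$ and $\frac32$. The suboptimality is again $\frac12$.

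## B Proofs of the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Let $V_h(s)=\mathbb E[\sum_ab_h(a,W_h)\mid S_h=s]$ and $V_{H+1}=0$. Abbreviate $\pi_h=\pi_h(A_h|O_h,\Gamma_{h-1})$ and $\rho_h=\mu_h/\pi_h^b(A_h|S_h)$.

Given $(A_h,S_h,\Gamma_{h-1})$, the variable $q_h^\pi$ has mean $\rho_h$ and, by Assumption 3.1(1), is independent of $\varsigma_h^\pi$. Hence

$$
\mathbb E[q_h^\pi\ell_h^\pi]=\mathbb E[q_h^\pi\varsigma_h^\pi]=\mathbb E[\rho_h\varsigma_h^\pi]
=\mathbb E[\mu_hV_h(S_h)]-\mathbb E\big[\rho_h\pi_h\,\big(R_h+\gamma V_{h+1}(S_{h+1})\big)\big].
$$

For the first term on the right, we used Assumption 3.1(2) and summed over $A_h\sim\pi_h^b(\cdot|S_h)$. For the second, we used Assumption 3.1(3).

The emission and transition kernels do not depend on the policy. So $\rho_h\pi_h$ is the density of the law of $(S_h,\Gamma_{h-1},O_h,A_h,S_{h+1})$ under $\pi$ relative to its law under $\pi^b$. Therefore

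$$
\mathbb E[q_h^\pi\ell_h^\pi]=\mathbb E_\pi\big[V_h(S_h)-R_h-\gamma V_{h+1}(S_{h+1})\big].
$$

Multiply by $\gamma^{h-1}$ and sum over $h$. The right side telescopes to $\mathbb E V_1(S_1)-J(\pi)=F(\mathbf b)-J(\pi)$. ∎

### B.2 Proof of Lemma 5.2

By monotone convergence, we may assume that $T$ is finite.

**One sample.** Let $\sigma$ be a uniform sign independent of $Y$. We claim that, for all real offsets $(t_g)_{g\in T}$,

$$
\log\mathbb E\exp\max_g\{t_g+u_g(Y)\}\le m+\mathbb E\max_g\{t_g+4\kappa\sigma g(Y)\}.\tag{B.1}
$$

After subtracting a constant from all offsets, we have $\max_gt_g=t_{g_0}=0$ for some $g_0$. Put $U=\max_g\{t_g+u_g(Y)\}$ and $u=u_{g_0}(Y)$. Since $-\frac14\le u\le U\le\frac14$,

$$
\log\mathbb Ee^U-m\le\log\frac{\mathbb Ee^U}{\mathbb Ee^u}\le\frac{\mathbb E[e^U-e^u]}{\mathbb Ee^u}\le e^{1/2}\,\mathbb E[U-u]\le2\,\mathbb E[U-u].
$$

Put $d_g=g(Y)-g_0(Y)$. The Lipschitz condition and $t_g\le0$ give

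$$
2(U-u)\le2\max_g\{t_g+\kappa|d_g|\}\le\frac12\max_g\{t_g+4\kappa|d_g|\}\le\frac12\sum_{s=\pm1}\max_g\{t_g+4\kappa s\,d_g\}.
$$

For the last step, both maxima in the sum are nonnegative (take $g=g_0$), and the larger one equals the maximum before it. Taking expectations and using $\mathbb E[\sigma g_0(Y)]=0$ proves (B.1).

**All samples.** Let $\mathbb E_k$ integrate out the pair $(Y_k,\sigma_k)$. For $0\le k\le n$, define

$$
U_k=\max_g\Big\{4\kappa\sum_{i\le k}\sigma_ig(Y_i)+\sum_{i>k}u_g(Y_i)\Big\},\qquad D_k=\mathbb E_1\cdots\mathbb E_kU_k.
$$

Fix all pairs except the $k$-th and collect their terms into $t_g$. Then (B.1) reads

$$
\mathbb E_k\exp(U_{k-1}-\mathbb E_kU_k)\le e^m.
$$

Apply $\mathbb E_1\cdots\mathbb E_{k-1}$ and move it into the exponent by Jensen's inequality. This gives $\mathbb E_k\exp(D_{k-1}-D_k)\le e^m$. Since $D_k$ does not involve the $k$-th pair, $\mathbb Ee^{D_{k-1}}\le e^m\,\mathbb Ee^{D_k}$. Iterating from $D_0=U_0$ to the constant $D_n=\mathbb EU_n$ proves the lemma. ∎

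### B.3 Proof of Lemma 5.3

Drop the indices $\pi$ and $h$. Put $f_g=\varsigma g-g^2$ and $\eta=1/(2K^2)$. Then $\widehat{\mathcal L}=\sup_g\widehat{\mathbb E}f_g$ and $\mathbb Ef_g=\mathbb E[\ell g]-\|g\|^2$. Since $|\varsigma|\le1+2M_{\mathbb B}$,

$$
|f_g-f_{g'}|=|\varsigma-g-g'|\,|g-g'|\le K|g-g'|.
$$

In particular, $|f_g|\le K|g|\le K^2/2$, so $|\eta f_g|\le\frac14$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$
\log\mathbb Ee^{\pm\eta f_g}\le\eta\big(\pm\mathbb Ef_g+\tfrac12\|g\|^2\big).\tag{B.2}
$$

**Lower bound on $\widehat{\mathcal L}$.** Take the single function $g=\ell/2\in\mathbb G$, for which $\mathbb Ef_g=\|g\|^2=\mathcal L/4$. By (B.2), $\log\mathbb Ee^{-\eta f_g}\le-\eta\mathcal L/8$. Independence and Markov's inequality give $\widehat{\mathcal L}\ge\widehat{\mathbb E}f_g\ge(\mathcal L-\xi)/8$, except with probability at most $e^{-\eta n\xi/8}$.

**Upper bound on $\widehat{\mathcal L}$.** Put $r=\sqrt{16\mathcal L+2\xi}$. Then $\|\ell\|\le r/4$ and $r\ge32K\alpha/M_{\mathbb G}\ge\alpha$. Scaling functions by $\alpha/r$ shows that

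$$
\mathcal R_n(r)\le\frac r\alpha\,\mathcal R_n(\alpha)\le\frac{r\alpha}{M_{\mathbb G}}\le\frac{r^2}{32K}.
$$

Let $T$ be a countable subset of $\{g\in\mathbb G:\|g\|\le r\}$ on which $r\|g\|/4-\|g\|^2/2\le\beta$. By (B.2), Lemma 5.2 applies with $u_g=\eta f_g$, $\kappa=\eta K$, and $m=\eta\beta$. Markov's inequality then gives

$$
\Pr\Big(\sup_{g\in T}\widehat{\mathbb E}f_g\ge\beta+\frac{r^2}4\Big)\le\exp\Big(\eta n\Big[4K\mathcal R_n(r)-\frac{r^2}4\Big]\Big)\le e^{-\eta nr^2/8}\le e^{-\eta n\xi/8}.
$$

Apply this to the following two classes, skipping either if it is empty:

$$
T_1=\{g\in\mathbb G_0:\|g\|\le r\}\quad\text{with }\beta=r^2/4,
$$

$$
T_2=\{rg/\|g\|:\ g\in\mathbb G_0,\ \|g\|>r\}\quad\text{with }\beta=-r^2/4.
$$

Except with probability at most $2e^{-\eta n\xi/8}$, we have $\widehat{\mathbb E}f_g\le r^2/2$ on $T_1$ and $\widehat{\mathbb E}f_g\le0$ on $T_2$. Since $\theta f_g\le f_{\theta g}$ for $0<\theta\le1$, the second bound extends to every $g\in\mathbb G_0$ with $\|g\|>r$. Hence $\widehat{\mathcal L}\le r^2/2=8\mathcal L+\xi$.

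The three exceptional probabilities sum to at most $3e^{-\eta n\xi/8}=3e^{-n\xi/(16K^2)}$. ∎

## C Proof of Corollary 4.5

There is nothing to prove if $\delta\ge1/3$. Otherwise $\Lambda>1$, and the definition of $\zeta$ gives

$$
\log\frac{5H|\Pi||\mathbb B|^2}{\delta}\le4\Lambda,\qquad c_2n\alpha^2\le\Lambda+\log(4c_1)\le(1+4c_1)\Lambda.
$$

Also $K\le5M_{\mathbb B}M_{\mathbb G}$ and $M_{\mathbb G}\ge1$. Thus (4.1) holds whenever

$$
C_1\ge25\big(64+512(1+4c_1)/c_2\big).
$$

Completeness gives $|\ell_h^\pi|\le2M_{\mathbb G}$, so $\epsilon_{\mathbb B}\le4M_{\mathbb G}^2$ and $\sqrt{\epsilon_{\mathbb B}}\le\sqrt{2M_{\mathbb G}}\,\epsilon_{\mathbb B}^{1/4}$. Substituting this bound and the value of $\xi$ into Theorem 4.4 proves the corollary with $C_1'=8\sqrt{C_1}$. ∎
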